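# Over-the-Air Federated Learning with Limited Power and Privacy Budgets: The Minimax Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan et al. bounded the optimality gap of differentially private over-the-air federated averaging (DP-OTA-FedAvg) for smooth, strongly convex losses, and minimized that bound under sum power, peak power and privacy budgets. This paper determines the smallest worst-case gap that *any* protocol can achieve under such budgets. We first show that an accelerated server update, with the same aligned transmission, divides the noise term of their bound by a factor proportional to the number of rounds. We then prove a matching converse for arbitrary channel gains and power budgets. It covers nonlinear codes, unlimited bandwidth, noiseless feedback, shared secret randomness and data-dependent scheduling. For device-level privacy, in a high-dimensional range of the privacy parameters, the bounds agree up to a universal constant once there are $4\sqrt\kappa\ln N$ rounds, where $\kappa$ is the condition number and $N$ is the number of devices. The same holds for sample-level privacy unless both the local datasets and the power budgets are large. In a power-limited regime that includes Rayleigh-distributed gains, we also obtain the exact leading constant of the minimax model error.

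**Index Terms:** Federated learning, differential privacy, over-the-air computation, device scheduling, minimax lower bounds.

## I. Introduction

Federated learning (FL) lets edge devices train a common model through a base station (BS) while their data stay local. In wireless networks it faces two difficulties. Uploading high-dimensional updates is expensive, and the updates reveal information about the data. Over-the-air (OTA) aggregation addresses both, since the multiple access channel (MAC) adds the updates and its noise provides differential privacy (DP) [2], [3]. However, the updates must arrive with a common amplitude. A device with a weak channel therefore either consumes much power or lowers the amplitude for everyone.

Many works optimize this tradeoff for a particular scheme. Threshold scheduling with channel inversion was studied in [4], and power control under a privacy budget for the whole training run in [3]. Yan et al. [1] jointly designed the scheduling, the alignment and the number of rounds under a sum power budget. Abrar and Michelusi [5] optimized the bias–variance tradeoff caused by unequal path losses. Diminishing learning rates were analyzed in [6], acceleration over a MAC in [7], and refined privacy and convergence guarantees in [8], [9]. Such achievability results leave open whether a different use of the channel could do much better.

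Converse results are known in other models. Jha, Mayekar and Tyagi [10] and Jha [11] treated stochastic convex optimization over Gaussian channels, and Lee, Barnes and Özgür [12] treated statistical estimation. These works have one transmitter or statistically identical transmitters, and no DP constraint, so the question of whom to schedule does not arise. Lower bounds for private learning [13]–[15] assume noiseless links. To our knowledge, no matching converse was known for heterogeneous data and unequal gains under the three budgets of [1].

In this paper we provide one. The contributions are as follows.

- We improve Theorem 1 of [1] under the same loss assumptions. The noise term gains a factor of order $1/I$ after $I$ rounds, and the initial gap contracts at the accelerated rate (Theorem 1). This step adapts known optimization techniques.
- We prove that any accurate protocol must have the power budget that aligned transmission needs to serve all but a few devices (Lemma 4). This is the main new ingredient.
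- We deduce a formula for the minimax optimality gap, up to a universal constant (Theorem 2). It is attained by a fixed schedule, uncoded transmission, one gradient per round and no artificial noise.
- We find the exact asymptotic constant of the minimax model error in a power-limited regime (Theorem 3).

### A. Organization

Section II describes the model. Section III analyzes the scheme, and Section IV optimizes it and proves the converse. Section V treats the exact constant, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

Each device $k\in\mathcal N=\{1,\dots,N\}$ holds a dataset $\mathcal D_k$ of $D$ samples. For a closed convex set $\mathcal M\subseteq\mathbb R^d$, the goal is to find

$$m^*=\arg\min_{m\in\mathcal M}L(m),\qquad L=\frac1N\sum_{k=1}^NL_k,\qquad L_k(m)=\frac1D\sum_{z\in\mathcal D_k}l(m;z).$$

There are at most $T\ge1$ rounds. After phase correction, the BS receives in round $i$

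$$y^i=\sum_{k=1}^N h_kx_k^i+r^i.$$

The gains $h_k>0$ are fixed and known. The noise vectors $r^i$ are independent, with i.i.d. centered Gaussian entries of variance $\sigma^2$.

In a general *protocol*, $x_k^i$ is any function of $\mathcal D_k$, the past outputs $y^0,\dots,y^{i-1}$, and randomness $\omega$ that is independent of the data and the noise. Parts of $\omega$ may be private to one party or shared by several. The inputs may have any fixed finite dimension. The *transcript* $Y$ consists of all channel outputs and the randomness seen by the BS. The protocol returns a model $\hat m(Y)\in\mathcal M$.

### A. Accelerated Over-the-Air Aggregation

Our scheme uses a nonempty scheduled set $\mathcal K\subseteq\mathcal N$, an alignment factor $\theta>0$, and $I\le T$ rounds. The constants $\varpi,\varrho,\kappa$ are defined in Section III, and $\Pi$ is the projection onto $\mathcal M$. Start from a fixed $v^0=m^0\in\mathcal M$, and put

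$$\alpha_i=\frac{2}{2\sqrt\kappa+(i-I_0)_+},\qquad I_0=\lceil I/2\rceil .$$

Round $i\in\{0,\dots,I-1\}$ has three steps.

1. *Broadcast.* The BS sends $w^i=(m^i+\alpha_iv^i)/(1+\alpha_i)$.
2. *Aggregation.* Each $k\in\mathcal K$ sends $x_k^i=\theta\nabla L_k(w^i)/(\varpi h_k)$, and the other devices are silent. The BS forms $\tilde g^i=\varpi y^i/(N\theta)$.
3. *Update.* The BS sets
$$v^{i+1}=\Pi\Big((1-\alpha_i)v^i+\alpha_iw^i-\frac{\alpha_i}{\varrho}\tilde g^i\Big),\qquad m^{i+1}=(1-\alpha_i)m^i+\alpha_iv^{i+1}.$$

The output is $m^I$. Step 2 is the aligned transmission of [1], [2], and steps 1 and 3 are Nesterov's method [16].

### B. Power Constraints

For every dataset, a protocol must satisfy the peak and sum power constraints

$$\mathbb E\|x_k^i\|^2\le P_k\quad\text{for all }k,i,\qquad\sum_{i,k}\mathbb E\|x_k^i\|^2\le P^{tot}.\tag{1}$$

### C. Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\xi)$-DP if $\Pr[Y\in\mathcal Q]\le e^\epsilon\Pr[Y'\in\mathcal Q]+\xi$ for all measurable $\mathcal Q$, whenever the transcripts $Y,Y'$ come from datasets that differ in one sample.

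*Device-level* privacy is the case $D=1$, with an entire local dataset regarded as one sample. The sensitivity bound in [1, Lemma 1] is of this type. That paper imposes privacy separately in each round, whereas we protect the whole transcript, as in [3]. Theorem 1 holds for every $\theta$ and so applies under either convention.

A protocol is *feasible* if it satisfies (1) and Definition 1. We write

$$\lambda=\ln(1/\xi),\qquad\Lambda^{dp}=\frac{d\lambda}{D^2\epsilon^2}.$$

## III. Privacy and Convergence Analysis

**Assumption 1.** $\|\nabla l(m;z)\|\le\varpi$ for all $m\in\mathcal M$ and all samples $z$.

**Assumption 2.** $L$ is $\zeta$-smooth and $\varrho$-strongly convex on $\mathbb R^d$. We put $\kappa=\zeta/\varrho$.

The local losses need not be convex or similar to each other. The set $\mathcal M$ is introduced because a strongly convex function cannot have a bounded gradient on all of $\mathbb R^d$. Theorem 1 uses Assumption 1 only through $\|\nabla L_k(w^i)\|\le\varpi$. It therefore also holds for $\mathcal M=\mathbb R^d$ if, as in [1], the bound is assumed along the iterates.

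Let $G=L(m^0)-L(m^*)$. Strong convexity gives, for $m\in\mathcal M$,

$$\frac\varrho2\|m-m^*\|^2\le L(m)-L(m^*)\le\frac{\varpi^2}{2\varrho}.\tag{2}$$

### A. Privacy Analysis

**Lemma 1.** Let $\epsilon\le\lambda$. The scheme is feasible if

$$\theta^2\le\min\Big\{\min_{k\in\mathcal K}h_k^2P_k,\ \ \frac{P^{tot}}{I\sum_{k\in\mathcal K}h_k^{-2}},\ \ \frac{d\sigma^2}{16I\Lambda^{dp}}\Big\}.\tag{3}$$

*Proof:* Since $\|x_k^i\|\le\theta/h_k$, the first two conditions give (1). For privacy we use three facts about zero-concentrated DP (zCDP) from [17]:

- A Gaussian mechanism with sensitivity $S$ and noise variance $\sigma^2$ is $S^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\lambda},\xi)$-DP.

Given the past outputs, each round has sensitivity at most $2\theta/D$. Thus $\rho=2I\theta^2/(D\sigma)^2\le\epsilon^2/(8\lambda)$, and $\rho+2\sqrt{\rho\lambda}\le\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

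### B. Convergence Analysis

Write $\tilde g^i=\nabla L(w^i)+\beta^i+\nu^i$, where $\beta^i=-N^{-1}\sum_{k\notin\mathcal K}\nabla L_k(w^i)$ and $\nu^i=\varpi r^i/(N\theta)$. Then

$$\|\beta^i\|\le b:=\varpi\Big(1-\frac{|\mathcal K|}N\Big),\qquad\mathbb E\|\nu^i\|^2=V:=\frac{\varpi^2d\sigma^2}{N^2\theta^2}.\tag{4}$$

**Lemma 2.** Let $e_i=\mathbb E\big[L(m^i)-L(m^*)+\frac\varrho2\|v^i-m^*\|^2\big]$ and $B=b\sqrt{2/\varrho}$. Then

$$e_{i+1}\le(1-\alpha_i)e_i+\alpha_iB\sqrt{e_{i+1}}+\alpha_i^2V/\varrho .$$

*Proof:* See Appendix A. ∎

**Theorem 1.** Under Assumptions 1 and 2, for all $\mathcal K$, $\theta$ and $I$,

$$\mathbb E[L(m^I)-L(m^*)]\le4\Big(1-\frac1{\sqrt\kappa}\Big)^{I/2}G+\frac{\varpi^2}\varrho\Big[4\Big(1-\frac{|\mathcal K|}N\Big)^2+\frac{16\,d\sigma^2}{I N^2\theta^2}\Big].\tag{5}$$

*Proof:* See Appendix B. ∎

For comparison, Theorem 1 of [1], with $E$ local steps and $\eta=1-1/\kappa$, gives the bound

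$$\eta^IG+\frac{\varpi^2}\varrho(1-\eta^I)\Big[4\Big(1-\frac{|\mathcal K|}N\Big)^2+(E-1)^2+\frac{d\sigma^2}{2|\mathcal K|^2\theta^2}\Big].\tag{6}$$

By (2), this is at least $G$ whenever $E\ge2$, so only $E=1$ guarantees progress. The bracket in (5) has the same scheduling term as that in (6), while its noise term is multiplied by $32|\mathcal K|^2/(IN^2)$. The initial gap now decays on the time scale $\sqrt\kappa$ rather than $\kappa$.

**Remark 1.** Acceleration with optimal noise averaging is due to Ghadimi and Lan [18], and a constant step followed by decreasing steps is used in [19]. That bounded gradient errors need not accumulate under acceleration goes back to d'Aspremont [20].

## IV. Optimal Learning with Limited Power and Privacy Budgets

### A. Problem Formulation

We optimize over all protocols. The minimax optimality gap is

$$\Delta^*=\sup_{(\mathcal M,l)}\ \inf_{\text{feasible protocols}}\ \sup_{\text{datasets}}\ \mathbb E[L(\hat m)-L(m^*)].\tag{7}$$

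The suprema range over problems that satisfy Assumption 1 and datasets for which Assumption 2 holds.

Define the noise level of a scheduled set by $\Lambda(\emptyset)=0$ and

$$\Lambda(\mathcal K)=d\sigma^2\max\Big\{\frac1{P^{tot}}\sum_{k\in\mathcal K}\frac1{h_k^2},\ \ \max_{k\in\mathcal K}\frac1{Th_k^2P_k}\Big\}.$$

For integers $n\ge0$, let $\Lambda_n=\min\{\Lambda(\mathcal K):|\mathcal K|\ge N-n\}$. This is the lowest noise level available when $n$ devices may be dropped, and it is nonincreasing in $n$. Finally, put

$$\Gamma=\min_{n\ge0}\,(n^2+\Lambda_n),\qquad\Phi=\min\{N^2,\ \Gamma+\Lambda^{dp}\}.$$

### B. Optimal Scheduling, Alignment Factor and Number of Rounds

**Lemma 3.** For each nonempty $\mathcal K$, the bound (5) is minimized subject to (3) by $I=T$ and the $\theta$ for which

$$\frac{d\sigma^2}{T\theta^2}=\max\{\Lambda(\mathcal K),16\Lambda^{dp}\}.\tag{8}$$

Among sets of a given size, $\Lambda$ is minimized by taking the devices with the largest gains in $\{k:h_k^2P_k\ge c\}$, for some $c\in\{h_k^2P_k:k\in\mathcal N\}$.

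*Proof:* The largest value of $I\theta^2$ allowed by (3) is nondecreasing in $I$, and at $I=T$ it satisfies (8). The first term of (5) is nonincreasing in $I$.

For the second claim, take any $\mathcal K$ and let $c=\min_{k\in\mathcal K}h_k^2P_k$. Replacing $\mathcal K$ by the stated set increases neither term in $\Lambda$. ∎

Thus $\Gamma$ and a set attaining it are found among at most $N^2$ nonempty candidates and the empty set. For equal peak powers, the candidates reduce to those of [1, Lemma 3]. Unlike in (6), more rounds never hurt under a sum power budget.

### C. Converse for Arbitrary Protocols

For $s\in(0,1/2]$, let $\mathcal H_s$ be the problem with samples in the unit ball of $\mathbb R^d$ and

$$\mathcal M=\{m:\|m\|\le s\varpi/\varrho\},\qquad l(m;z)=\frac\varrho2\|m\|^2-(1-s)\varpi\langle z,m\rangle .$$

Both assumptions hold for every dataset. Put $Z=D^{-1}\sum_k\sum_{z\in\mathcal D_k}z$, and let $Z_s$ be its projection onto the ball of radius $Ns/(1-s)$. Then $m^*=(1-s)\varpi Z_s/(\varrho N)$. With $\hat Z=\varrho N\hat m/((1-s)\varpi)$, we obtain

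$$\|\hat m-m^*\|=\frac{(1-s)\varpi}{\varrho N}\|\hat Z-Z_s\|.\tag{9}$$

Since $\|Z\|\le N$, we have $Z_{1/2}=Z$.

A *$q$-block prior* is a random dataset built as follows. Order the devices in some way, let $J=\lfloor N/q\rfloor$, and split the first $Jq$ devices into consecutive blocks of size $q$. Every sample in block $j$ equals $U_j$, where $U_1,\dots,U_J$ are independent and uniform on $\{\pm d^{-1/2}\}^d$. All remaining samples are zero.

**Lemma 4.** Let $q\ge1$ be an integer and $\delta\in(0,1)$. Suppose a protocol satisfies (1), and a function $\hat Z$ of its transcript satisfies $\mathbb E\|\hat Z-Z\|^2\le a^2$ under every $q$-block prior. Then

$$(1-\delta)^2\Lambda_{2n}\le a^2+q^2,\qquad\text{where } n=q\Big\lfloor\frac{a^2}{\delta^2q^2}\Big\rfloor+q-1 .$$

*Proof:* See Appendix C. ∎

The idea is that an accurate estimate is correlated with the data of almost every block, and each such correlation costs received energy. Identical data within a block make the block expensive to ignore. Independence across blocks forces the protocol to pay for each block separately. The correlation argument is modeled on tracing attacks in DP [21], with a channel information bound in place of the privacy constraint.

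For the privacy converse we assume

$$\epsilon\le\lambda\le d/432,\qquad\xi\le(\epsilon/d)^2.\tag{10}$$

**Lemma 5.** Assume (10). If an $(\epsilon,\xi)$-DP protocol satisfies $\mathbb E\|\hat Z-Z\|^2\le a^2$ for all datasets with samples in the unit ball, then $a^2\ge\min\{N^2,\Lambda^{dp}\}/576$.

*Proof:* See Appendix D. ∎

Lemma 5 is a version of the bound of Steinke and Ullman [14]. We include a proof to have it in the form and parameter range needed here.

### D. The Minimax Optimality Gap

**Theorem 2.** Assume (10) and $T\ge4\sqrt\kappa\ln N$. Assume also that $\Lambda^{dp}\ge1$ or $\Gamma\ge9$. Then

$$\frac1{28000}\cdot\frac{\varpi^2\Phi}{\varrho N^2}\ \le\ \Delta^*\ \le\ 258\cdot\frac{\varpi^2\Phi}{\varrho N^2}.$$

Equivalently, up to universal constants,

$$\Delta^*\asymp\frac{\varpi^2}{\varrho}\min\Big\{1,\ \min_{\mathcal K\subseteq\mathcal N}\Big[\Big(1-\frac{|\mathcal K|}N\Big)^2+\frac{\Lambda(\mathcal K)}{N^2}\Big]+\frac{d\ln(1/\xi)}{N^2D^2\epsilon^2}\Big\}.$$

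The lower bound does not need the condition on $T$.

*Proof:* *Upper bound.* If $\Phi=N^2$, output $m^0$ and use (2). Otherwise take $n$ attaining $\Gamma$, so that $n<N$. Take $\mathcal K$ attaining $\Lambda_n$, with $I=T$ and $\theta$ from (8). The scheme is feasible by Lemma 1.

By (2) and the condition on $T$, the first term of (5) is at most $2\varpi^2/(\varrho N^2)$. Hence the gap is at most

$$\frac{\varpi^2}{\varrho N^2}\big(2+4n^2+16\Lambda_n+256\Lambda^{dp}\big)\le\frac{258\,\varpi^2\Phi}{\varrho N^2},$$

where we used $\Phi\ge1$.

*Lower bound.* Take a feasible protocol for $\mathcal H_{1/2}$, and let $a^2$ be its worst-case value of $\mathbb E\|\hat Z-Z\|^2$. By (2) and (9), its worst-case gap is at least $\varpi^2a^2/(8\varrho N^2)$.

Apply Lemma 4 with $\delta=1/2$ and $q=\lfloor2a\rfloor+1$. Then $n=q-1\le2a$, so

$$\Gamma\le(2n)^2+\Lambda_{2n}\le16a^2+4\big(a^2+(2a+1)^2\big)\le(6a+2)^2 .$$

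If $\Gamma\ge9$, this gives $a\ge1/6$. If $\Lambda^{dp}\ge1$, Lemma 5 gives $a\ge1/24$. In both cases $\Gamma\le(54a)^2$. Using Lemma 5 again,

$$\Phi\le\Gamma+\min\{N^2,\Lambda^{dp}\}\le(2916+576)a^2 .$$

The claim follows because $8\cdot3492<28000$. ∎

The condition $\Lambda^{dp}\ge1$ means $D\le\sqrt{d\lambda}/\epsilon$. For device-level privacy it follows from (10), so Theorem 2 then covers **all** gains, peak powers and sum power budgets. In the worst case, coding, extra bandwidth, adaptive scheduling, correlated artificial noise and local training can together improve on our scheme by at most a constant factor.

**Remark 2.** For large $D$, the hypothesis "$\Lambda^{dp}\ge1$ or $\Gamma\ge9$" cannot simply be removed. Take $N=\kappa=h_1=1$, $P_1=d\sigma^2$ and $P^{tot}=Td\sigma^2$, so that $\Gamma=1/T$. Up to a constant, $L$ is determined by $\nabla L(m^0)$.

The device can privatize this vector once, with mean squared error $16\varpi^2\Lambda^{dp}$. It can then send the result by the linear feedback scheme of Schalkwijk and Kailath [22], which halves the bound on the mean squared transmission error in each round. The gap is $O\big(\varpi^2(2^{-T}+\Lambda^{dp})/\varrho\big)$, far below $\varpi^2\Phi/\varrho$ when $T$ is large and $\Lambda^{dp}\ll1/T$.

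## V. The Exact Constant in the Power-Limited Regime

The constants in Theorem 2 are not optimized, but Lemma 4 itself can be asymptotically exact. Define the minimax model error $R^*$ as in (7), with $\|\hat m-m^*\|^2$ in place of the gap.

**Theorem 3.** Consider a sequence of systems in which all parameters may vary, with $\epsilon\le\lambda$ and $T/(\kappa\ln N)\to\infty$. Suppose there are numbers $\bar\Lambda\to\infty$ such that $16\Lambda^{dp}\le\bar\Lambda$ and

$$\Lambda_{\lfloor t\sqrt{\bar\Lambda}\rfloor}\big/\bar\Lambda\to1\quad\text{for every fixed }t>0.\tag{11}$$

Then

$$R^*=(1+o(1))\frac{\varpi^2\bar\Lambda}{\varrho^2N^2},$$

and aligned transmission with a fixed schedule attains this value.

*Proof:* See Appendix E. ∎

**Corollary 1.** Let the $h_k^2$ be i.i.d. exponential with mean one, drawn once and known, and let $P_k\ge P^{tot}/T$. Put $\chi=NP^{tot}/(d\sigma^2)$, and suppose $\chi\to\infty$ with $\chi\le N^2$. Suppose also that $\epsilon\le\lambda$, $32\Lambda^{dp}\le N^2(\ln\chi)/\chi$ and $T/(\kappa\ln N)\to\infty$. Then, in probability over the gains,

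$$R^*=(1+o(1))\frac{\varpi^2}{\varrho^2}\cdot\frac{\ln\chi}{2\chi}.$$

*Proof:* Sort the gains increasingly. The sum power term dominates in $\Lambda$, so $\Lambda_n=(N/\chi)\sum_{k>n}h_k^{-2}$.

By Rényi's representation of exponential order statistics, we may take $h_k^2=\sum_{j\le k}X_j/(N-j+1)$ for one i.i.d. exponential sequence $(X_j)$. Hence $h_k^2$ lies between $N^{-1}\sum_{j\le k}X_j$ and $(N-k+1)^{-1}\sum_{j\le k}X_j$. By the strong law of large numbers, almost surely

$$\sum_{k>n}h_k^{-2}=(1+o(1))N\ln(N/n)$$

whenever $n\to\infty$ and $n/N\to0$. So (11) holds with $\bar\Lambda=N^2(\ln\chi)/(2\chi)$, and Theorem 3 applies. ∎

## VI. Conclusion

We have improved the convergence bound of DP-OTA-FedAvg and proved that, under the conditions of Theorem 2, the improved bound is order-optimal among all protocols. The minimax gap is the sum of a scheduling bias, a power-limited noise term and the cost of central DP.

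Several cases remain open. We have not determined the gap with fewer than order $\sqrt\kappa\ln N$ rounds, for privacy parameters outside (10), or in the large-dataset, high-power regime of Remark 2. The converse also concerns worst-case data, and similarity between local datasets may allow smaller gaps.

## Appendix A: Proof of Lemma 2

Drop the index $i$, and mark index $i+1$ by a superscript $+$. Put $u=(1-\alpha)v+\alpha w$. Since $m=(1+\alpha)w-\alpha v$, we have $m^+-w=\alpha(v^+-u)$.

Use smoothness with $\zeta\alpha^2\le\varrho$, and then convexity and strong convexity:

$$\begin{aligned}L(m^+)&\le L(w)+\langle\nabla L(w),(1-\alpha)m+\alpha v^+-w\rangle+\tfrac\varrho2\|v^+-u\|^2\\&\le(1-\alpha)L(m)+\alpha\Big[L(m^*)-\tfrac\varrho2\|w-m^*\|^2+\langle\nabla L(w),v^+-m^*\rangle\Big]+\tfrac\varrho2\|v^+-u\|^2 .\end{aligned}$$

The optimality condition of the projection gives

$$\alpha\langle\tilde g,v^+-m^*\rangle\le\tfrac\varrho2\big(\|u-m^*\|^2-\|v^+-m^*\|^2-\|v^+-u\|^2\big).$$

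Also $\|u-m^*\|^2\le(1-\alpha)\|v-m^*\|^2+\alpha\|w-m^*\|^2$. Combining the three inequalities and taking expectations,

$$e^+\le(1-\alpha)e-\alpha\,\mathbb E\langle\beta+\nu,v^+-m^*\rangle .$$

The bias contributes at most $\alpha b\,\mathbb E\|v^+-m^*\|\le\alpha B\sqrt{e^+}$.

For the noise, let $v^\circ$ be the value that $v^+$ would take if $\nu=0$. It is independent of $\nu$, and $\|v^+-v^\circ\|\le\alpha\|\nu\|/\varrho$. The noise therefore contributes $-\alpha\,\mathbb E\langle\nu,v^+-v^\circ\rangle\le\alpha^2V/\varrho$. ∎

## Appendix B: Proof of Theorem 1

Define $\psi_i\ge0$ by $\psi_0^2=2G$ and $\psi_{i+1}^2=(1-\alpha_i)\psi_i^2+\alpha_i^2V/\varrho$. We claim that $\sqrt{e_i}\le B+\psi_i$. For $i=0$ this follows from (2).

Assume the claim for $i$, and write $\alpha=\alpha_i$ and $f(t)=t^2-\alpha Bt$. Since $\psi_{i+1}\ge\sqrt{1-\alpha}\,\psi_i$ and $2-\alpha\ge2\sqrt{1-\alpha}$, Lemma 2 gives

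$$\begin{aligned}f(\sqrt{e_{i+1}})&\le(1-\alpha)B^2+2(1-\alpha)B\psi_i+\psi_{i+1}^2\\&\le(1-\alpha)B^2+(2-\alpha)B\psi_{i+1}+\psi_{i+1}^2=f(B+\psi_{i+1}).\end{aligned}$$

The function $f$ is strictly increasing on $[B,\infty)$, so the claim holds for $i+1$.

Next, $\psi_i^2=2G\prod_{j<i}(1-\alpha_j)+s_iV/\varrho$, where $s_0=0$ and $s_{i+1}=(1-\alpha_i)s_i+\alpha_i^2$. For $i\le I_0$ we have $s_i\le1/\sqrt\kappa$. For $i\ge I_0$, put $t_i=2\sqrt\kappa+i-I_0$. Then $s_i\le4/t_i$ by induction, because

$$\Big(1-\frac2t\Big)\frac4t+\frac4{t^2}=\frac{4(t-1)}{t^2}\le\frac4{t+1}.$$

As $t_I\ge I/2$, we get $\psi_I^2\le2G(1-\kappa^{-1/2})^{I/2}+8V/(\varrho I)$. Substituting this and (4) into $e_I\le2B^2+2\psi_I^2$ proves (5). ∎

## Appendix C: Proof of Lemma 4

If $2n\ge N$, then $\Lambda_{2n}=0$ and there is nothing to prove. Otherwise put

$$A=\frac{a^2}{q^2},\qquad u=\Big\lfloor\frac A{\delta^2}\Big\rfloor,\qquad F=\frac{(1-\delta)^2d\sigma^2}{a^2+q^2}.$$

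Then $(u+1)q=n+1\le N$, so $u+1\le J$. Fix a $q$-block prior with blocks $\mathcal B_1,\dots,\mathcal B_J$. Let $Q_k=\sum_i\mathbb E\|x_k^i\|^2$ be the mean energy of device $k$ under this prior.

*Step 1: Almost all blocks are correlated with the estimate.* Let $S=\sum_jU_j=Z/q$ and $\hat S=\hat Z/q$, so that $\mathbb E\|S-\hat S\|^2\le A$. Put $\gamma_j=\mathbb E\langle U_j,S-\hat S\rangle$.

The $U_j$ are orthonormal for the inner product $\mathbb E\langle\cdot,\cdot\rangle$, so Bessel's inequality gives $\sum_j\gamma_j^2\le A$. Call block $j$ *served* if $\gamma_j\le\delta$. At most $u$ blocks are not served.

Fix a served block $j$. Let $y$ be the sequence of all channel outputs, and put

$$\mathcal C=\big(\omega,(U_{j'})_{j'\ne j}\big),\qquad\mu=\mathbb E[U_j\mid y,\mathcal C],\qquad W=\hat S-\sum_{j'\ne j}U_{j'}.$$

The vector $W=U_j-(S-\hat S)$ is a function of $(y,\mathcal C)$. Hence

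$$\mathbb E\langle\mu,W\rangle=\mathbb E\langle U_j,W\rangle=1-\gamma_j,\qquad\mathbb E\|W\|^2\le1-2\gamma_j+A\le(1-\gamma_j)^2+A .$$

By Cauchy–Schwarz,

$$\mathbb E\|\mu\|^2\ge\frac{(1-\gamma_j)^2}{(1-\gamma_j)^2+A}\ge\frac{(1-\delta)^2}{1+A}.\tag{12}$$

*Step 2: Correlation costs energy.* The prior satisfies $\ln\mathbb Ee^{\langle t,U_j\rangle}\le\|t\|^2/(2d)$. By the Donsker–Varadhan inequality with $t=d\mu$, any law with mean $\mu$ has Kullback–Leibler divergence at least $d\|\mu\|^2/2$ from the prior. Since $U_j$ is independent of $\mathcal C$,

$$\mathsf I(U_j;y\mid\mathcal C)\ge\frac d2\,\mathbb E\|\mu\|^2,\tag{13}$$

where $\mathsf I$ denotes mutual information.

Let $\mathsf P^0_{\mathcal C}$ be the law of $y$ when block $j$ is silenced and all other devices keep their encoders. This law does not depend on $U_j$. Given $\mathcal C$, $U_j$ and the past outputs, the next output is Gaussian under both the true law and $\mathsf P^0_{\mathcal C}$. The two means differ by $\sum_{k\in\mathcal B_j}h_kx_k^i$. The chain rule for divergence and Cauchy–Schwarz give

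$$\mathsf I(U_j;y\mid\mathcal C)\le\mathbb E\,\mathrm{KL}\big(\mathsf P_{y\mid U_j,\mathcal C}\,\|\,\mathsf P^0_{\mathcal C}\big)=\frac1{2\sigma^2}\sum_i\mathbb E\Big\|\sum_{k\in\mathcal B_j}h_kx_k^i\Big\|^2\le\frac q{2\sigma^2}\sum_{k\in\mathcal B_j}h_k^2Q_k .$$

Together with (12) and (13), this shows that every served block satisfies

$$\sum_{k\in\mathcal B_j}h_k^2Q_k\ge qF.\tag{14}$$

*Step 3: Sum power.* Use the prior for the ordering $h_1\le\dots\le h_N$. By (14), a served block $j$ spends energy at least $qF/h_{jq}^2$. These lower bounds are nonincreasing in $j$, and at most $u$ blocks are not served. Therefore

$$P^{tot}\ge F\sum_{j=u+1}^J\frac q{h_{jq}^2}\ge F\sum_{k=n+1}^N\frac1{h_k^2}.$$

For the last inequality, compare term $j$ with the indices $jq\le k\le\min\{jq+q-1,N\}$. These ranges cover $n+1,\dots,N$. Thus there is a set $\mathcal K_1$ of $N-n$ devices with $\sum_{k\in\mathcal K_1}h_k^{-2}\le P^{tot}/F$.

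*Step 4: Peak power.* Now use the prior for the ordering in which $c_k=h_k^2P_k$ is nondecreasing. One of the first $u+1$ blocks is served. Since $Q_k\le TP_k$, (14) gives $Tc_{n+1}\ge F$. Thus there is a set $\mathcal K_2$ of $N-n$ devices, each with $Th_k^2P_k\ge F$.

The set $\mathcal K_1\cap\mathcal K_2$ has at least $N-2n$ devices, and

$$\Lambda(\mathcal K_1\cap\mathcal K_2)\le\frac{d\sigma^2}F=\frac{a^2+q^2}{(1-\delta)^2}.\qquad∎$$

## Appendix D: Proof of Lemma 5

Let $q_0=\lceil\lambda/(2\epsilon)\rceil$ and $\epsilon'=q_0\epsilon$. Condition (10) gives $\xi\le432^{-2}$, and hence $1\le\lambda/2\le\epsilon'\le3\lambda/2$. Iterating Definition 1, datasets that differ in at most $q_0$ samples satisfy the DP inequality with parameters $\epsilon'$ and

$$\xi'=q_0e^{(q_0-1)\epsilon}\xi\le q_0\sqrt\xi\le\epsilon'/d .$$

Put $q=\min\{q_0,ND\}$ and $J=\lfloor ND/q\rfloor$, so that $Jq\ge ND/2$. Draw $p$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$. Given $p$, draw independent vectors $U_1,\dots,U_J\in\{\pm d^{-1/2}\}^d$ with independent coordinates and mean $p$. The dataset consists of $q$ copies of each $U_j$, padded with zeros.

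Let $S=\sum_jU_j$, $\hat S=D\hat Z/q$ and $A=(aD/q)^2$, so that $\mathbb E\|\hat S-S\|^2\le A$. If $\sqrt A>J/6$, then $a\ge N/12$ and we are done. Assume $\sqrt A\le J/6$.

*Accuracy forces correlation.* We have $\mathbb E\langle U_j,U_j-p\rangle=2/3$. The uniform prior gives $\mathbb E[p\mid U_1,\dots,U_J]=S/(J+2)$, and $\hat S$ is independent of $p$ given the $U_j$. With $W_j=\hat S-\sum_{j'\ne j}U_{j'}$ and $\|S\|\le J$, we obtain

$$\sum_j\mathbb E\langle W_j,U_j-p\rangle=\frac{2J}3+\mathbb E\Big\langle\hat S-S,\frac{2S}{J+2}\Big\rangle\ge\frac{2J}3-2\sqrt A\ge\frac J3 .$$

Choose $j$ whose term is at least $1/3$. Put $X=\langle W_j/\|W_j\|,U_j-p\rangle$, with $X=0$ if $W_j=0$. By Cauchy–Schwarz,

$$\tfrac19\le(1+\sqrt A)^2\,\mathbb EX_+^2.\tag{15}$$

*Privacy limits correlation.* Define $X'$ in the same way, from a run in which the copies of $U_j$ are replaced by zeros. The resulting vector $W_j'$ is independent of $U_j$ given $p$. Hoeffding's inequality gives $\Pr[X'>t]\le e^{-dt^2/2}$ for $t\ge0$.

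Apply the DP inequality conditionally on $p,U_1,\dots,U_J$, and then average. This gives $\Pr[X>t]\le e^{\epsilon'-dt^2/2}+\xi'$. As $X\le2$,

$$\mathbb EX_+^2\le\int_0^\infty\min\{1,e^{\epsilon'-dx/2}\}\,\mathrm dx+4\xi'=\frac{2(\epsilon'+1)}d+4\xi'\le\frac{8\epsilon'}d .$$

Now (15) and (10) give $(1+\sqrt A)^2\ge d/(72\epsilon')\ge4$. Hence $\sqrt A\ge1$, which implies $J\ge6$ and $q=q_0$. It also implies $A\ge(1+\sqrt A)^2/4\ge d/(288\epsilon')$. Finally,

$$a^2=\frac{q_0^2A}{D^2}\ge\frac{q_0d}{288\epsilon D^2}\ge\frac{\Lambda^{dp}}{576}.\qquad∎$$

## Appendix E: Proof of Theorem 3

*Achievability.* Fix $t>0$ and let $n=\lfloor t\sqrt{\bar\Lambda}\rfloor$. By (11), $n<N$ eventually. Take $\mathcal K$ attaining $\Lambda_n$ and $\theta$ from (8), so that $V/T=(1+o(1))\varpi^2\bar\Lambda/N^2$.

Use aligned transmission for $T$ rounds with $w^i=m^i$, and update by

$$m^{i+1}=\Pi(m^i-\tau_i\tilde g^i),\qquad\tau_i=\frac1{\varrho\,(\kappa+(i+1-I_1)_+)},\qquad I_1=\lceil\kappa\ln N\rceil .$$

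Lemma 1 applies unchanged.

Since $\tau_i\le1/\zeta$, the map $m\mapsto m-\tau_i\nabla L(m)$ is $(1-\tau_i\varrho)$-Lipschitz. Also $m^*=\Pi(m^*-\tau_i\nabla L(m^*))$. Hence $R_i=\mathbb E\|m^i-m^*\|^2$ satisfies

$$R_{i+1}\le\big((1-\tau_i\varrho)\sqrt{R_i}+\tau_ib\big)^2+\tau_i^2V .$$

By (2) and induction, $\sqrt{R_i}\le b/\varrho+\psi_i$, where now $\psi_0=\varpi/\varrho$ and $\psi_{i+1}^2=(1-\tau_i\varrho)^2\psi_i^2+\tau_i^2V$.

For $i\ge I_1$, the contribution of $\psi_0^2$ to $\psi_i^2$ is at most $\varpi^2/(\varrho N)^2$. The contribution of the noise is at most $V/(\varrho^2\kappa)$ at $i=I_1$, by a geometric sum. By induction it is at most $V/(\varrho^2(\kappa+i-I_1))$ afterwards. Since $I_1=o(T)$,

$$\sqrt{R_T}\le\frac\varpi{\varrho N}\Big(n+\sqrt{1+(1+o(1))\bar\Lambda}\Big)\le(1+t+o(1))\frac{\varpi\sqrt{\bar\Lambda}}{\varrho N}.$$

Letting $t\to0$ gives the upper bound.

*Converse.* Fix $s\in(0,1/2]$ and take any feasible protocols for $\mathcal H_s$. Let $a_0^2$ be the worst-case value of $\mathbb E\|\hat Z-Z_s\|^2$. We show that

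$$\liminf\frac{a_0}{\sqrt{\bar\Lambda}}\ge\sqrt{(1-s)^2-s^4}-\frac s2.\tag{16}$$

The right side is below one, so we may assume $a_0\le\sqrt{\bar\Lambda}$. Take $q=\lceil s^2\sqrt{\bar\Lambda}\rceil$.

The inequality $(x-\rho)_+\le x^2/(4\rho)$ gives $\|Z-Z_s\|\le\|Z\|^2/(4Ns)$. Under a $q$-block prior,

$$\mathbb E\|Z\|^4=q^4\big(J^2+2J(J-1)/d\big)\le3q^2N^2 .$$

Thus $(\mathbb E\|Z-Z_s\|^2)^{1/2}\le q/(2s)$, and Lemma 4 applies with $a=a_0+q/(2s)$ and $\delta=s$.

The resulting $n$ is at most $C_s\sqrt{\bar\Lambda}$, where $C_s$ depends only on $s$. By monotonicity and (11), $\Lambda_{2n}\ge(1-o(1))\bar\Lambda$. Therefore

$$(1-s)^2(1-o(1))\bar\Lambda\le\Big(a_0+\frac q{2s}\Big)^2+q^2 .$$

Since $q/\sqrt{\bar\Lambda}\to s^2$, this proves (16). Combining (16) with (9) and letting $s\to0$ completes the proof. ∎

## References

[1] N. Yan, K. Wang, C. Pan, K. K. Chai, F. Shu, and J. Wang, "Over-the-air federated averaging with limited power and privacy budgets," arXiv:2305.03547, 2023.

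[2] M. Seif, R. Tandon, and M. Li, "Wireless federated learning with local differential privacy," *Proc. IEEE ISIT*, 2020.

[3] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," arXiv:2006.05459, 2020.

[4] G. Zhu, Y. Wang, and K. Huang, "Broadband analog aggregation for low-latency federated edge learning," *IEEE Trans. Wireless Commun.*, 2020.

[5] M. F. Ul Abrar and N. Michelusi, "Biased federated learning under wireless heterogeneity," arXiv:2503.06078, 2025.

[6] J. Zhu, Y. Shi, Y. Zhou, C. Jiang, W. Chen, and K. B. Letaief, "Over-the-air federated learning and optimization," arXiv:2310.10089, 2023.

[7] R. Paul, Y. Friedman, and K. Cohen, "Accelerated gradient descent learning over multiple access fading channels," arXiv:2107.12452, 2021.

[8] H. Liang, H. Wen, K. Wu, and H. Xing, "Differential privacy as a perk: Federated learning over multiple-access fading channels with a multi-antenna base station," arXiv:2510.23463, 2025.

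[9] Y. Chen, H. Liang, and X. Tu, "When differential privacy meets wireless federated learning: An improved analysis for privacy and convergence," arXiv:2603.19040, 2026.

[10] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222, 2021.

[11] S. K. Jha, "Fundamental limits of distributed optimization over multiple access channel," arXiv:2310.03371, 2023.

[12] C.-Z. Lee, L. P. Barnes, and A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[13] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *Proc. FOCS*, 2014.

[14] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, vol. 7, no. 2.

[15] A. Auddy, X. Peng, and S. Paul, "Statistical limits and efficient algorithms for differentially private federated learning," arXiv:2605.18656, 2026.

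[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *Proc. TCC*, 2016.

[18] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization," Parts I and II, *SIAM J. Optim.*, 2012 and 2013.

[19] A. Kulunchakov and J. Mairal, "Estimate sequences for stochastic composite optimization: Variance reduction, acceleration, and robustness to noise," *J. Mach. Learn. Res.*, 2020.

[20] A. d'Aspremont, "Smooth optimization with approximate gradient," *SIAM J. Optim.*, 2008.

[21] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," *Proc. FOCS*, 2015.

[22] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, 1966.
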